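\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\ind}{\mathbf{1}}

\title{Trained Diffusion Samplers Need Nearly $\sqrt d$ Steps per Sample,\\ Even with Exact Scores and Their Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion sampling is accelerated in three main ways: by improving the score estimates, by using derivatives of the score, and by training the sampler itself on the target, as in schedule tuning and distillation. We prove that in the worst case the three together cannot bring the cost of a sample in $\R^d$ much below $\sqrt d$. Let a sampler be trained by an arbitrary procedure on polynomially many data points, and let its description take up to $e^{cd}$ bits. Let each of its queries return the exact derivatives of orders $1,\dots,k$ of the noisy log-density, at any point and noise level. Then it needs $\Omega(\sqrt{d/(k\log d)})$ queries per sample to reach total-variation distance $0.99$, or Wasserstein distance $c\sqrt d$, on some smooth target with second moment $O(d)$. For every polylogarithmic $k$, this matches up to logarithmic factors the recent upper bounds that use only scores and no training. The earlier $\sqrt d$ lower bounds rely on score errors and do not apply to exact scores, even for untrained samplers.
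\end{abstract}

\section{Introduction}

A diffusion model produces a sample by repeatedly evaluating the score of a noisy version of the data distribution \citep{ho,song}. These evaluations dominate the cost, so a central question is how many are needed in dimension $d$. Without smoothness assumptions, nearly linear dependence on $d$ was proved for the stochastic sampler by \citet{benton} and, at small enough target error, for the probability flow ODE by \citet{li}. The latter authors asked how much further sampling can be accelerated without much more information than the scores.

For samplers that know nothing about the target and must tolerate score errors, the answer is now known. \citet{xun} proved a lower bound of $\widetilde\Omega(\sqrt d)$ queries, and \citet{chen} and \citet{wang} matched it. This leaves open three natural routes to few-step sampling:
\begin{itemize}
\item[1)] make the scores exact, since the lower bounds depend on carefully placed score errors;
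\item[2)] evaluate Jacobians or higher derivatives of the score \citep{dockhorn};
\item[3)] adapt the sampler to the target in advance, by tuning its schedule \citep{sabour} or by distilling a student model \citep{salimans,consistency}.
\end{itemize}
The third route matters most in practice, where one trained sampler generates many samples. It also calls for a different kind of lower bound. An argument that hides a few parameters of the target says nothing about a sampler that has learned them.

\paragraph{This paper.} We show that the three routes fail in the worst case, even when combined. With exact derivatives up to order $k$,
\[
(\text{queries per sample, after training})\ \gtrsim\ \sqrt{\frac{d}{k\log d}}.
\]
The main features of this result are as follows.
\begin{itemize}
\item \emph{Hardness after training.} A single reference distribution defeats all samplers with descriptions of at most $e^{cd}$ bits, including those designed for it. Each of them fails on targets whose densities agree with the reference up to a factor $1\pm d^{-A}$, for any prescribed constant $A$.
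\item \emph{Exact oracles of every order.} Replies have infinite precision. Queries are adaptive and may be arbitrarily close together or arbitrarily far from the data.
\item \emph{Sharp $d$-dependency.} For $k\le\mathrm{polylog}(d)$, which includes scores and Jacobians, the worst-case cost at constant total-variation (TV) accuracy is $\widetilde\Theta(\sqrt d)$, with or without training.
\item \emph{A masking technique for exact queries.} We replace score error by a small random perturbation of the target itself, and show that few queries cannot cancel it.
\end{itemize}

\paragraph{Notation.} The letters $c,C$ denote positive universal constants that may change from line to line, and $d$ exceeds a universal constant. We write $f\lesssim g$ for $f\le Cg$, and tildes on $O,\Omega,\Theta$ hide logarithmic factors. The Euclidean norm is $|\cdot|$, and $W_1$ is the 1-Wasserstein distance. For a random variable $X$, put $\|X\|=(\E|X|^2)^{1/2}$ and let $\sd(X)$ be its standard deviation. The density of $|G|$ for $G\sim\N(0,I_d)$ is $\chi$.

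\section{Preliminaries}

\paragraph{The forward process.} For a target distribution $p$ and $\tau\in(0,1]$, let $q_\tau$ be the density of
\[
\sqrt\tau\,X_0+\sqrt{1-\tau}\,W,\qquad X_0\sim p,\quad W\sim\N(0,I_d)\ \text{ independent}.
\]
The parameter $\tau$ is the quantity $\overline\alpha_t$ of \citet{li}, and $\nabla\log q_\tau$ is the score. The variance-exploding parametrization differs from this one by a known rescaling.

\paragraph{Samplers.} We count oracle calls and allow arbitrary measurable computation between them.

\begin{definition}
A $(T,k)$-sampler $\mathcal A$ is a randomized algorithm that makes at most $T$ adaptive queries $(x,\tau)\in\R^d\times(0,1]$ and outputs a point of $\R^d$. Each query returns $\nabla\log q_\tau(x),\dots,\nabla^k\log q_\tau(x)$ exactly. We write $\mathcal A(p)$ for the output law when the target is $p$.
\end{definition}

\section{Lower bound for trained samplers}

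\subsection{Assumptions}

\paragraph{Target distributions.} Let $\mathcal P_d$ be the set of distributions $\nu*\N(0,I_d/2)$ with second moment at most $C_0d$. Here $\nu$ is a probability measure and $C_0$ is a large universal constant. These targets are already smoothed, so no early stopping is needed.

\paragraph{Libraries.} Training selects a sampler from a finite \emph{library} $\mathfrak A$. One example is the set of all programs of at most $S$ bits in a fixed language, with any schedules and network weights that they store. Some bound on $S$ is necessary, since $e^{O(d\log d)}$ bits suffice to tabulate any member of $\mathcal P_d$ to TV accuracy $0.01$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are universal constants $c_0,C_0>0$ such that the following holds for all large $d$. Let $A\ge1$, and let $\mathfrak A$ be a library with $\log_2|\mathfrak A|\le e^{c_0d}$. There exist a distribution $\overline p\in\mathcal P_d$ and a random distribution $p\in\mathcal P_d$, with $|p/\overline p-1|\le d^{-A}$ everywhere, such that every $(T,k)$-sampler $\mathcal A\in\mathfrak A$ satisfies
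\begin{equation}\label{eq:main}
\E_p\big[\TV(\mathcal A(p),p)\big]\ \ge\ 1-C_0(T+1)\sqrt{\frac{(k+A)\log d}{d}}.
\end{equation}
If the right-hand side is at least $1/2$, then also $\E_p[W_1(\mathcal A(p),p)]\ge c_0\sqrt d$.
\end{theorem}

The proof is in Section~\ref{sec:analysis}. We first record its consequences.

\begin{corollary}\label{cor}
Consider any randomized procedure that maps at most $d^{A-1}$ independent samples from the target to a $(T,k)$-sampler in $\mathfrak A$. For some target in $\mathcal P_d$, the expected TV error of the selected sampler is at least the right-hand side of \eqref{eq:main} minus $1/d$.
\end{corollary}
\begin{proof}
Drawing the training set from $\overline p$ instead of $p$ changes its law by at most $1/d$ in TV. The selected sampler is then independent of $p$, so \eqref{eq:main} applies to it. Some realization of $p$ attains the average.
\end{proof}

\paragraph{Iteration complexity.} \citet[Theorem~1.1]{chen} show the following for exact scores. If $\nu$ has second moment at most $d$, then $O(\sqrt d\log^6(d/(\delta\varepsilon)))$ queries sample $\nu*\N(0,\delta I_d)$ to TV error $\varepsilon$. After rescaling, this covers $\mathcal P_d$ with constant $\delta$. Hence \eqref{eq:main} is sharp up to logarithmic factors whenever $k+A\le\mathrm{polylog}(d)$.

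\paragraph{Distillation.} In Theorem~\ref{thm:main} the sampler may be chosen with complete knowledge of $\overline p$. The scores of $\overline p$ form an accurate teacher for $p$. Indeed, the two posterior laws of $W$ have density ratio $1+O(d^{-A})$, so Tweedie's formula gives
\[
(1-\tau)\,\E_{q_\tau}|\nabla\log\overline q_\tau-\nabla\log q_\tau|^2\lesssim d^{1-2A}.
\]
Thus unlimited offline access to a polynomially accurate teacher does not lower the worst-case cost either.

\paragraph{Comparisons to previous works.}
\begin{itemize}
\item \citet{xun} use a random codebook of unknown rate, whose score is informative only in a narrow window of noise levels. Outside the window, their oracle erases the signal at the price of a small score error. We keep their idea of a hidden window. Exact scores are analytic, however, so the signal cannot be erased anywhere.
\item \citet{chen} and \citet{wang} determine the trade-off between query count and score error. The former also report an extension of their lower bounds to algorithms with preprocessing. Both concern samplers that must tolerate error. \citet{wang} ask whether a sampler that knows the scores are exact can still be forced to search nearly $\sqrt d$ levels. The case $|\mathfrak A|=k=1$ of Theorem~\ref{thm:main} settles the version of this question that counts queries.
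\end{itemize}

\section{Other related works}

\paragraph{Lower bounds for diffusion sampling.} \citet{kou} prove lower bounds on parallel rounds with approximate scores. \citet{liu} studies smoothed-score queries for Gaussian targets and leaves converses for exact queries open. Mixtures of codebooks at many rates appear in \citet{wang}; our construction uses one codebook at many amplitudes.

\paragraph{Techniques.} Gaussian randomness has been used to limit what exact queries reveal about an unsmoothed potential \citep{zhou,zou}. In our setting it must work at all noise levels at once, for a single positive measure. Our treatment of libraries follows the multi-instance method for non-uniform lower bounds in cryptography (see, e.g., \citealp{chung}).

\section{Analysis}\label{sec:analysis}

The target consists of exponentially many well-separated \emph{sites}. Each site is a mixture of about $\sqrt d$ \emph{levels}, and one secret level carries almost all of its mass. A sample reveals the secret level of its site, and a short program can store this level for few sites.

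Each query has a \emph{height} at each site. Levels below the height average out to a common background, and levels above it nearly vanish. We choose the weights so that, away from the secret level, the secret changes the density only by a constant factor and a small residual. Derivatives of the log-density do not see the factor, and a random perturbation hides the residual. A mixture over Gaussian variances ensures that a query can probe the levels of only one site.

\subsection{Preliminary facts}

\paragraph{Gaussian kernels.} We write a query as $w=(\theta,\tau)$ with $\theta=\sqrt\tau x$, and put $R(w)=\max\{d,|\theta|\}$. We identify a measure with the function $Z(w)=q_\tau(x)/\phi(x)$, where $\phi$ is the standard Gaussian density. This identification is linear, and $\N(\mu,(1-\beta)I_d)$ corresponds to
\[
\K_{\beta,\mu}(w)=(1-\beta\tau)^{-d/2}\exp\Big(\frac{2\langle\theta,\mu\rangle-\tau|\mu|^2-\beta|\theta|^2}{2(1-\beta\tau)}\Big).
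\]
The reply to $w$ is a function of $w$ and the \emph{jet} $(\partial_\theta^\alpha Z(w))_{|\alpha|\le k}$. It is unchanged if the jet is multiplied by a positive number. If $Z(w)\le0$, we define the reply to be zero.

Each kernel is \emph{caloric}, meaning that $2\partial_\tau\K+\sum_l\partial_{\theta_l}^2\K=0$. Translating a measure by $u$ gives the function
\begin{equation}\label{eq:translate}
Z^u(\theta,\tau)=\K_{0,u}(\theta,\tau)\,Z(\theta-\tau u,\tau).
\end{equation}
All our kernels have $\beta\in[-1200,1/4]$ and $|\mu|\le2d$. For a query $w$ with $R=R(w)$, differentiating $\log\K$ gives
\begin{equation}\label{eq:stable}
\Big|\log\frac{\K_{\beta,\mu+u}(w')}{\K_{\beta,\mu}(w)}\Big|\lesssim\frac1R+R|u|
\qquad\text{for }w'\in\mathbb C^{d+1},\ |w'-w|\le R^{-3},\ |u|\le1.
\end{equation}

\paragraph{A spherical code.} Set
\[
m=\lfloor\sqrt d\rfloor,\qquad a_i=\tfrac1{20}10^{i/m}\quad(0\le i\le m),\qquad\mathcal J=\{j:\tfrac14\le a_j\le\tfrac13\},\qquad N=\lceil(65/64)^{d/2}\rceil.
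\]
Then $|\mathcal J|\ge m/10$, every $j\in\mathcal J$ has $m-j\ge m/6$, and $e^{d/130}\le N\le e^{d/125}$. Let $\sigma$ be the uniform law on the unit sphere.

\begin{lemma}\label{lem:code}
There is a set $\mathcal C$ of $N$ unit vectors, with uniform law $\sigma_N$ and $\Gamma(x)=\max_{y\in\mathcal C}\langle x,y\rangle$, such that:
\begin{itemize}
\item[(a)] every spherical cap $U$ satisfies $|\sigma_N(U)-\sigma(U)|\le d^2(\sqrt{\sigma(U)/N}+1/N)$;
\item[(b)] for $j\in\mathcal J$ and independent $y\sim\sigma_N$, $\rho\sim\chi$, $G\sim\N(0,I_d)$, the vector $X=a_j\rho y+(1-a_j^2)^{1/2}G$ satisfies $|X|\le2\sqrt d$ and $|\Gamma(X)-a_j\sqrt d|\le C\sqrt{\log d}$ with probability at least $1-1/d$.
\end{itemize}
\end{lemma}

\paragraph{Levels and carriers.} Let $\omega$ be the law on $d^{-3}\mathbb Z\cap[0,400]$ that has $\omega_0=1-1/d$ and is otherwise uniform. Define the background $\Pi$, the levels $D_i$, and an outer component $D_\out$ by
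\begin{gather*}
\Pi=\sum_s\omega_s\K_{-s,0},\qquad
B_{i,y}=\sum_s\omega_s\int_1^d\chi(\rho)\K_{a_i^2-s,\,a_i\rho y}\,\mathrm d\rho,\qquad
D_i=\frac1N\sum_{y\in\mathcal C}B_{i,y},\\
D_\out=e^{-c_\star d}\Big(\Pi+\sum_{n\ge1}2^{-n}\K_{-s_n,0}\Big),\qquad s_n=1200-400/n.
\end{gather*}
The constant $c_\star>0$ is fixed after the next lemma.

The perturbation will be attached to weighted Gaussians that we call \emph{carriers}. Split $[1,d]$ into cells of length $d^{-2}$. The carriers of level $i$ are
\[
\frac{\omega_s\chi(\rho)}{2Nd^2}\,\K_{a_i^2-s,\,a_i\rho y},\qquad s\in\operatorname{supp}\omega,\quad y\in\mathcal C,\quad\rho\text{ a cell midpoint}.
\]
The outer carriers are $e^{-c_\star d}\omega_s\K_{-s,0}$ and $e^{-c_\star d}4^{-n}\K_{-s_n,0}$.

The carriers of level $i$ sum to at most $D_i$ as measures, even after the common factor $\N(0,I_d/2)$ is removed. To see this, fix a point and a variance $v\ge1/4$, and multiply $\chi(\rho)$ by the density of $\N(a_i\rho y,vI_d)$ at that point. The logarithm of this product has second derivative at least $-Cd$ on $[1,d]$. By Jensen's inequality, its average on a cell is at least half its midpoint value.

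Let $M_i(w)$ be the largest value at $w$ of a carrier of level $i$, and let $M(w)$ be the largest value of any carrier. Call $w$ \emph{inner} if $|\theta|\le(1+400\tau)\sqrt d/10$.

\begin{lemma}\label{lem:profile}
Each query $w$ has a height $h=h(w)\in\{1,\dots,m\}$ with the following properties. The constants do not depend on $c_\star$.
\begin{itemize}
\item[(a)] If $w$ is inner, then for all $i$ and all complex $w'$ with $|w'-w|\le d^{-3}/4$,
\[
\big|D_i(w')-\ind\{i<h\}\Pi(w')\big|+M_i(w)\le d^Ce^{-c(i-h)^2}\big(\Pi(w)+M(w)\big).
\]
\item[(b)] If $w$ is not inner, then $h=m$ and $\Pi(w)+\sum_iD_i(w)\le d^Ce^{-c|\theta|^2}\K_{-800,0}(w)$.
\item[(c)] If $h<m$, then $\tau\ge1/100$ and $|\theta/\tau|\le10\sqrt d$. Moreover, $\Pi(w)+M(w)\le d^CM_h(w)$ and $D_\out(w)\le d^Ce^{-c_\star d}\Pi(w)$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}. We set $c_\star=c/1000$, with $c\le1$ taken from Lemma~\ref{lem:profile}.

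\paragraph{The perturbation.} Let $\kappa_0$ be the law of the following random vector. Choose integers $n,b\ge1$ with probability $2^{-n-b}$. Then choose uniformly among the vectors of $2^{-b}\mathbb Z^d$ with at most $n$ nonzero entries and norm at most $d^{-10}/2$. Each such vector $u$ has
\begin{equation}\label{eq:kappa}
\kappa_0(u)\ge\exp\big(-Cn(b+\log d)\big).
\end{equation}
Put $\kappa=\kappa_0*\kappa_0$ and $\epsilon=d^{-A-1}/3$. With independent standard Gaussians $\xi_{g,u}$, define
\[
\widetilde\Pi=\sum_u\kappa(u)\Pi^u,\qquad
\widetilde D_i=\sum_u\kappa(u)D_i^u+\epsilon\sum_{g\text{ of level }i}\ \sum_u\kappa(u)^2\xi_{g,u}\,g^u.
\]
Define $\widetilde D_\out$ in the same way from $D_\out$ and the outer carriers.

\subsection{Main steps for the proof of Theorem~\ref{thm:main}}

\paragraph{Preparation.} For a $(T,k)$-sampler, put $L=C_1\sqrt{(k+A)\log d}$ with $C_1$ large. We may assume that $1\le T\le m/(6L)$: a dummy query can be added when $T=0$, and \eqref{eq:main} is trivial for larger $T$. We may also assume that the sampler makes exactly $T$ distinct queries.

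\paragraph{Step 1: constructing the targets.} The null site and the site with secret level $j\in\mathcal J$ are
\begin{align*}
F_\varnothing&=d\,\widetilde\Pi+\sum_i\widetilde D_i+\widetilde D_\out,\\
F_j&=\widetilde\Pi+\frac1d\sum_{i<j}\widetilde D_i+\Big(d+j-\frac jd\Big)\widetilde D_j+\sum_{i>j}\widetilde D_i+\widetilde D_\out.
\end{align*}
These weights give the two identities on which the proof rests. For some coefficients $x_i,x_i'=O(d^2)$,
\begin{equation}\label{eq:gauge}
F_j-F_\varnothing=\sum_{i\le j}x_i(\widetilde D_i-\widetilde\Pi),\qquad
dF_j-F_\varnothing=\sum_{i\ge j}x_i'\widetilde D_i+(d-1)\widetilde D_\out.
\end{equation}

Let $\mathcal Z$ be a $10^4\sqrt d$-separated set of $\lceil e^{c_3d}\rceil\le2^d$ sites in the ball of radius $2\cdot10^4\sqrt d$. Such a set exists by volume comparison; the small constant $c_3$ is fixed in Step~3. Let $F_j^z$ and $F_\varnothing^z$ be the translates to $z$, built from an independent copy of $\xi$ for each site. For $J:\mathcal Z\to\mathcal J$ and $H\subseteq\mathcal Z$, define
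\[
Z_H=\sum_{z\in H}F^z_{J(z)}+\sum_{z\notin H}F^z_\varnothing.
\]
Let $\overline p$ be the normalization of $\E_\xi Z_{\mathcal Z}$. The map $J$ is chosen in Step~4.

Let $\mathcal G$ be the event that $|\xi_{g,u}|\le d\,2^{n(g)}/\kappa(u)$ for all sites, carriers and shifts. Here $n(g)=n$ for the outer carrier with parameter $s_n$, and $n(g)=0$ otherwise. A union bound gives $\mathbb P(\mathcal G^c)\le e^{-d}$. The same bound with $d$ replaced by larger numbers shows that all our series converge absolutely and locally uniformly, almost surely.

On $\mathcal G$, the perturbation is pointwise at most $d^{-A}/3$ times the mean, even after $\N(0,I_d/2)$ is removed. Let $p$ be the normalization of $Z_{\mathcal Z}$ on $\mathcal G$, and let $p=\overline p$ otherwise. Then $p,\overline p\in\mathcal P_d$ and $|p/\overline p-1|\le d^{-A}$.

\paragraph{Step 2: masking one site.} The height of $w$ at site $z$ is $h_z(w)=h(\theta-\tau z,\tau)$. By Lemma~\ref{lem:profile}(c), each query has $h_z(w)<m$ for at most one site. We say that a sequence of queries \emph{exposes} the pair $(z,j)\in\mathcal Z\times\mathcal J$ if, for some integer $x\ge0$,
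\[
\#\{t:\ h_z(w_t)<m,\ |h_z(w_t)-j|\le x\}>x/L.
\]
Exposed pairs stay exposed as queries are added.

A sequence of $T$ queries exposes at most $6LT$ pairs. Indeed, each witnessing interval $[j-x,j+x]$ contains at most $3L$ integers per query that it counts. At each site, the exposed levels can be covered by witnessing intervals with no point in more than two of them. Summing over sites proves the claim.

A \emph{jet functional} at $w_1,\dots,w_T$ is a sum $\Lambda=\sum_t\Lambda_t$, where $\Lambda_t(F)$ is a real linear combination of the entries of the jet of $F$ at $w_t$. Define
\[
E_{z,t}=F^z_{J(z)}-F^z_\varnothing+(d-1)\,\ind\{h_z(w_t)<J(z)\}\,Z_{\mathcal Z}.
\]
The next lemma says that this residual is far below the noise of site $z$, however the replies are combined. It is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:mask}
There is a universal $c_2>0$, independent of $c_3$ and $C_1$, with the following property. Suppose that at most $m/(6L)$ distinct queries do not expose $(z,J(z))$. Then every jet functional at these queries satisfies
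\[
\Big\|\sum_t\Lambda_t(E_{z,t})\Big\|\le\exp\Big(-c_2\min_t|h_z(w_t)-J(z)|^2\Big)\,\sd\big(\Lambda(F^z_\varnothing)\big).
\]
\end{lemma}

\paragraph{Step 3: simulating the oracle by equality tests.} Let $\gamma_H(w)=d$ if $h_z(w)<J(z)$ for some $z\in H$, and let $\gamma_H(w)=1$ otherwise. Let $O_H(w)$ be $\gamma_H(w)$ times the jet of $Z_H$ at $w$. The oracle $O_H$ depends on $J$ only through its restriction to $H$. On $\mathcal G$, the oracle $O_{\mathcal Z}$ determines the true replies.

At fixed distinct queries, the values of $O_H$ form a nondegenerate Gaussian vector. Otherwise, a nonzero jet functional would annihilate $\K_{0,\mu}$ for all $\mu$ in a dense subset of a ball. This is impossible, because the functions $\mu\mapsto e^{\langle\theta_t,\mu\rangle-\tau_t|\mu|^2/2}$ are linearly independent over the polynomials. Write $f_H$ for the density of this vector. Its dimension is at most $n_\star=T(d+1)^k$.

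Suppose that $(z,J(z))$ is unexposed for every $z\notin H$. The difference $O_{\mathcal Z}(w_t)-O_H(w_t)$ equals $\gamma_H(w_t)$ times the jet of $\sum_{z\notin H}E_{z,t}$. The minimum in Lemma~\ref{lem:mask} is at least $L^2$ at each such site, and at least $m^2/36$ at all but $T$ of them. Since the sites have independent noise, every linear form $\ell$ in the replies satisfies
\[
\|\ell(O_{\mathcal Z})-\ell(O_H)\|\le\delta\,\sd(\ell(O_H)),\qquad
\delta=Te^{-c_2L^2}+|\mathcal Z|e^{-c_2m^2/36}\le d^{-10k}.
\]
Here we take $c_3=c_2/100$ and $C_1$ large. Thus the two covariance matrices agree up to a factor $1+O(\delta)$, and the means differ by $O(\delta)$ in Mahalanobis norm. The Gaussian density formula gives
\begin{equation}\label{eq:ratio}
\big|\log f_H(Y)-\log f_{\mathcal Z}(Y)\big|\lesssim\delta\,\big(n_\star+Q(Y)\big),
\end{equation}
where $Q(Y)$ is the squared Mahalanobis distance of $Y$ from the mean of $f_{\mathcal Z}$.

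Now consider a simulator that starts with $H=\varnothing$. When the sampler asks $w_t$, the simulator tests whether $J(z)=j$ for each newly exposed pair $(z,j)$, and adds $z$ to $H$ after a positive test. Call the resulting set $H_t$. It then draws the jet $Y_t$ from the conditional law of $O_{H_t}(w_t)$ given the earlier values $Y_{<t}$. The simulator uses $J$ only through at most $6LT$ equality tests.

Fix $J$ and the sampler's random seed. The simulated transcript has density $\prod_tf_{H_t}(Y_{\le t})/f_{H_t}(Y_{<t})$, evaluated at the queries that the transcript determines. The transcript under $O_{\mathcal Z}$ has the same form with $\mathcal Z$ in place of $H_t$. Under the latter law, the successive standardized innovations are independent standard Gaussians, even though the queries are adaptive. Hence $\E Q(Y_{\le t})\le n_\star$.

By \eqref{eq:ratio}, the Kullback--Leibler divergence of the latter law from the simulated one is $O(T\delta n_\star)$. Pinsker's inequality and the bound on $\mathbb P(\mathcal G^c)$ now show that the simulated output law $\mathcal A_J$ satisfies
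\begin{equation}\label{eq:sim}
\TV\big(\E_p[\mathcal A(p)],\,\mathcal A_J\big)\le1/d.
\end{equation}

\paragraph{Step 4: choosing $J$ against the whole library.} For $1\le r\le\sqrt d$, define the disjoint sets
\[
U_z(r)=\big\{x:\ |x-z|\le2\sqrt d+r,\ \ |\Gamma(x-z)-a_{J(z)}\sqrt d|\le r\big\}.
\]
The numbers $a_j\sqrt d$ with $j\in\mathcal J$ are $1/2$-separated. So at most $5r$ further tests decide whether the output lies in some $U_z(r)$, and one of them is positive if it does. Put
\[
b_r=6LT+5r,\qquad\delta_r=4e\,b_r/|\mathcal J|,\qquad n=\lceil e^{c_3d/2}\rceil.
\]
Say that $\mathcal A$ \emph{wins} for $(J,r)$ if $\mathcal A_J(\bigcup_{z\notin\mathcal Z_0}U_z(r))>\delta_r$ for every set $\mathcal Z_0$ of at most $n$ sites.

Run the simulated sampler $n$ times with independent randomness. Tests at a site whose level has already been found are answered from memory. If $\mathcal A$ wins, each run has conditional probability at least $\delta_r$ of landing in a set $U_z(r)$ that no earlier output reached. Since $\delta_rn\ge8$, Chebyshev's inequality for the binomial law shows that, with probability at least $1/2$, the runs find the levels of at least $n'=\lceil\delta_rn/2\rceil$ sites.

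On the other hand, let $J$ be uniformly random and fix all other randomness. The positions of the first $n'$ positive tests determine $n'$ distinct sites and their levels. So the probability of finding $n'$ levels is at most
\[
\binom{\lfloor nb_r\rfloor}{n'}|\mathcal J|^{-n'}\le\Big(\frac{e\,nb_r}{n'|\mathcal J|}\Big)^{n'}\le2^{-n'}.
\]
Therefore $\mathbb P_J(\mathcal A\text{ wins})\le2^{1-n'}$, where $n'\ge n/\sqrt d$. Take $c_0\le c_3/3$. By a union bound, there is a map $J$ for which no sampler in $\mathfrak A$ wins at either of the radii $r_1=C\sqrt{\log d}$ and $r_2=10^{-4}\sqrt d$. We fix this map.

\paragraph{Step 5: putting the pieces together.} Fix $\mathcal A\in\mathfrak A$ and $r\in\{r_1,r_2\}$. Let $\mathcal Z_0$ witness that $\mathcal A$ does not win, and write $U(\cdot)=\bigcup_{z\notin\mathcal Z_0}U_z(\cdot)$. By \eqref{eq:sim},
\[
\E_p\big[\mathcal A(p)(U(r))\big]\le\delta_r+1/d.
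\]
Each site has mean mass $d+O(\sqrt d)$. All but $O(\sqrt d)$ of it belongs to the secret level with $s=0$. Lemma~\ref{lem:code}(b) therefore gives $p(U(r_1))\ge1-C/\sqrt d$ for every realization of $p$. Taking $r=r_1$ proves \eqref{eq:main}.

Finally, take $r=r_2$. If the right-hand side of \eqref{eq:main} is at least $1/2$ and $C_0$ is large, then $\delta_r\le1/4$. The function $x\mapsto(r_2-r_1-\mathrm{dist}(x,U(r_1)))_+$ is 1-Lipschitz and vanishes outside $U(r_2)$. Integrating it against both laws gives $\E_p[W_1(\mathcal A(p),p)]\ge(r_2-r_1)/2\ge c_0\sqrt d$. \qed

\section{Discussion}

We have shown that nearly $\sqrt d$ evaluations per sample remain necessary after training, with exact scores and with derivatives of polylogarithmic order. A guarantee for few-step generation must therefore use more about the data than Gaussian smoothing and a second-moment bound.

The result has limits, which suggest further questions. The oracle does not return the value of $\log q_\tau$, and this would reveal the factor $d$ in \eqref{eq:gauge}. Training may use data or a polynomially accurate teacher, but not infinite-precision evaluations of $p$ itself. Our targets have Gaussian tails rather than the bounded support assumed by \citet{li}. Lastly, we do not know whether $\sqrt{d/k}$ is attainable when $k$ is a power of $d$.

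\appendix

\section{Proof of the preliminary facts}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:code}}

Draw the $N$ vectors independently from $\sigma$. Caps have VC dimension at most $d+1$, and $(d+1)\log(2N+1)\le d^2/100$. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{boucheron} show that, with probability at least $0.9$, every cap satisfies
\[
|\sigma_N(U)-\sigma(U)|\le d\sqrt{\max\{\sigma_N(U),\sigma(U)\}/N}.
\]
This implies (a).

For (b), average over the code. Then $X\sim\N(0,I_d)$, and $X$ is independent of the codewords other than $y$. One of those has inner product above $\sqrt d/5$ with $X$ with probability at most $Ne^{-d/50}\le e^{-d/100}$. By Gaussian concentration, $|X|\le2\sqrt d$ and $|\langle X,y\rangle-a_j\sqrt d|\le C\sqrt{\log d}$ except with probability $d^{-3}$. Markov's inequality and a union bound over $j$ give (b) for at least $0.9$ of the codes. \qed

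\subsection{Proof of Lemma~\ref{lem:profile}}

\paragraph{Step 1: reducing to one parameter.} Put
\[
v_s=1+s\tau,\qquad\vartheta_s=\frac{|\theta|}{v_s},\qquad\psi(s)=\log\K_{-s,0}(w),\qquad
\lambda_i(s)=\frac{a_i|\theta|}{\sqrt{v_s(v_s-a_i^2\tau)}}.
\]
Direct computation gives $\psi'(s)=\frac12(\vartheta_s^2-d\tau/v_s)$ and $\lambda_i(s)\le2a_i\vartheta_s/\sqrt3$. For $\theta\ne0$ it also gives
\begin{equation}\label{eq:lambda}
\frac2m\le\log\frac{\lambda_{i+1}(s)}{\lambda_i(s)}\le\frac4m,\qquad-2\le\frac{\partial\log\lambda_i}{\partial\log v_s}\le-1.
\end{equation}

Let $\gamma(y)$ be the cosine of the angle between $y$ and $\theta$, using any fixed direction if $\theta=0$. Substituting $\rho=\rho'\sqrt{1-a_i^2\tau/v_s}$ yields
\[
\chi(\rho)\K_{a_i^2-s,a_i\rho y}(w)\,\mathrm d\rho=e^{\psi(s)}\chi(\rho')e^{\lambda\gamma\rho'-\lambda^2/2}\,\mathrm d\rho',\qquad\lambda=\lambda_i(s),\ \gamma=\gamma(y).
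\]
Consequently,
\begin{equation}\label{eq:B}
B_{i,y}(w)\le\sum_s\omega_se^{\psi(s)}f(\lambda_i(s),\gamma(y)),\qquad f(\lambda,\gamma)=e^{-\lambda^2/2}\,\E_{\rho\sim\chi}e^{\lambda\gamma\rho}.
\end{equation}
If $|\theta|\lesssim\sqrt d$, equality holds up to a factor $1-e^{-d}$. This is because $f\ge e^{-Cd}$, while $\E[e^{\lambda\rho};\rho\notin[2,d/2]]\le d^{-d/4}$.

As a function of $y$, $f(\lambda,\gamma(y))$ is the density with respect to $\sigma$ of the direction of $\N(\lambda\theta/|\theta|,I_d)$. Call this law $P_\lambda$, and put $\eta=\gamma/\sqrt{1-\gamma^2}$. We use three facts.
\begin{itemize}
\item[(F1)] Gaussian concentration gives $f\le e^{\lambda\sqrt d}$. Also, $\partial_\lambda\log f$ increases in $\gamma\ge0$, because it equals $-\lambda$ plus $\gamma$ times the mean of $\rho$ tilted by $e^{\lambda\gamma\rho}$.
\item[(F2)] Completing the square gives $f(\lambda,\gamma)=(1+\eta^2)^{d/2}\,\E e^{-(\lambda-\eta\rho)^2/2}$. For $0\le\eta\lesssim1$, the expectation is at most $Ce^{-c(\lambda-\eta\sqrt d)^2}$. It is at least $c$ when $|\lambda-\eta\sqrt d|\lesssim1$.
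\item[(F3)] Under $P_\lambda$, the variable $\eta$ has the law of $(\lambda+G_1)/|(G_2,\dots,G_d)|$. For $0\le\eta'\lesssim1$, concentration bounds $P_\lambda(\eta>\eta')$ by $Ce^{-c(\lambda-\eta'\sqrt d)^2}$ if $\lambda\le\eta'\sqrt d$. The same bound holds for $P_\lambda(\eta\le\eta')$ if $\lambda\ge\eta'\sqrt d$.
\end{itemize}

\paragraph{Step 2: proof of (b).} Suppose that $w$ is not inner, and set $h=m$. For $s\le800$ we have $|\theta|^2>dv_{400}^2/100\ge2d\tau v_s$, so $\psi'(s)\ge\vartheta_s^2/4$. For $s\le400$, integration gives $\psi(800)-\psi(s)\ge100\vartheta_s\vartheta_{800}$. Since $\vartheta_{800}\ge\sqrt d/20$, we also have $\lambda_i(s)\sqrt d\le20\vartheta_s\vartheta_{800}$. Part (b) now follows from \eqref{eq:B}, (F1) and $\vartheta_{800}\ge|\theta|/801$.

\paragraph{Step 3: defining the height, and proof of (c).} From now on $w$ is inner, so $|\theta|\le41\sqrt d$. Let $s_\star$ maximize $\psi$ on $[0,400]$, and put $P=e^{\psi(s_\star)}$. We have $\partial\psi/\partial\log v_s=\frac d2(|\theta|^2/(d\tau v_s)-1)$ and $v_s\le401$. Integrating shows that
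\begin{equation}\label{eq:shell}
\psi(s')-\psi(s)\ge cd\log^2(v_s/v_{s'})\qquad\text{whenever $s'$ lies between $s$ and $s_\star$}.
\end{equation}
Either $s_\star=400$ and $\vartheta_{s_\star}\le\sqrt d/10$, or $\psi'(s_\star)\le0$ and
\begin{equation}\label{eq:interior}
\vartheta_{s_\star}^2\le\frac d{1/\tau+s_\star}\le d.
\end{equation}

Let $\gamma_\star=\max_{y\in\mathcal C}\gamma(y)$, with corresponding value $\eta_\star\le\infty$. The cap $\{\gamma>\gamma_\star\}$ contains no codeword, so Lemma~\ref{lem:code}(a) bounds its measure by $4d^4/N$. Comparison with its flat base shows that its measure is at least $(1-\gamma_\star^2)^{(d-1)/2}/\sqrt{2\pi d}$. Hence
\begin{equation}\label{eq:cover}
(1+\eta_\star^2)^{d/2}\ge N/d^5,\qquad\eta_\star\ge1/10.
\end{equation}
Let $h$ be the least $i$ with $\lambda_i(s_\star)\ge\eta_\star\sqrt d$, or $m$ if there is none. Since $\lambda_0(s_\star)<\sqrt d/10$, we have $h\ge1$. Define
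\[
b_i=\frac1N\max_{0\le s\le400}e^{\psi(s)}f(\lambda_i(s),\gamma_\star).
\]
Rounding $s$ and $\rho$ to their grids changes $\chi(\rho)\K$ by at most a constant factor. Therefore
\[
M_i(w)\le b_i\le d^CM_i(w),\qquad\Pi(w)\le P\le d^C\Pi(w).
\]

Suppose that $h<m$. Then $\vartheta_{s_\star}>\sqrt d/10$, so \eqref{eq:interior} holds. It gives $1/\tau+s_\star\le100$ and $|\theta/\tau|^2\le d(1/\tau+s_\star)\le100d$. Moreover, $s_\star$ maximizes $\psi$ on $[0,\infty)$, so $D_\out(w)\le2e^{-c_\star d}P$. By \eqref{eq:lambda}, we have $\eta_\star\le1$ and $|\lambda_h(s_\star)-\eta_\star\sqrt d|\lesssim1$. Then (F2) gives
\begin{equation}\label{eq:peak}
\max_ib_i\le P(1+\eta_\star^2)^{d/2}/N\lesssim b_h.
\end{equation}
Together with \eqref{eq:cover}, this proves (c).

\paragraph{Step 4: decay away from the height.} For $i\ne h$, let $V_i$ be the integral of $B_{i,y}(w)\,\sigma(\mathrm dy)$ over $\{\gamma>\gamma_\star\}$ if $i<h$, and over $\{\gamma\le\gamma_\star\}$ if $i>h$. We claim that
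\begin{equation}\label{eq:decay}
b_i+V_i\lesssim e^{-c(i-h)^2}\big(P+\max_{i'}b_{i'}\big).
\end{equation}

\emph{Levels above $h$.} Let $n=i-h>0$. If $|\log(v_s/v_{s_\star})|>n/(2m)$, then $e^{\psi(s)}\le Pe^{-cn^2}$ by \eqref{eq:shell}. Otherwise $\lambda_i(s)\ge e^{n/m}\eta_\star\sqrt d$ by \eqref{eq:lambda}. The claim follows from (F2), (F3) and \eqref{eq:peak}.

\emph{Levels below $h$.} Let $n=h-1-i$; we may assume that $n\ge2$. The same split bounds $V_i$, now using (F3) with $\eta'=\max\{\lambda_{h-1}(s_\star)/\sqrt d,\,1/10\}\le\eta_\star$. To bound $b_i$, fix $s$ and put $i'=i+\lceil n/2\rceil$ and $\lambda'=\lambda_{i'}(s)$. There are three cases.
\begin{itemize}
\item If $\lambda'<\sqrt d/300$, then $f(\lambda_i(s),\gamma_\star)/N\le e^{-cd}$ by (F1).
\item If $\sqrt d/300\le\lambda'\le\eta_\star\sqrt d$, let $\gamma'\le\gamma_\star$ correspond to $\eta=\lambda'/\sqrt d$. By (F1), (F2) and \eqref{eq:lambda},
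\[
\frac{f(\lambda_i(s),\gamma_\star)}{f(\lambda',\gamma_\star)}\le\frac{f(\lambda_i(s),\gamma')}{f(\lambda',\gamma')}\lesssim e^{-cn^2}.
\]
So this value of $s$ contributes at most $Ce^{-cn^2}b_{i'}$.
\item If $\lambda'>\eta_\star\sqrt d$, then $\eta_\star\lesssim1$, and some $s'\in(s,s_\star)$ has $\lambda_{h-1}(s')=\eta_\star\sqrt d$. By \eqref{eq:lambda}, $\log(v_{s'}/v_s)\ge n/(3m)$. By \eqref{eq:shell} and (F2), this value of $s$ contributes at most $Ce^{-cn^2}b_{h-1}$.
\end{itemize}
This proves \eqref{eq:decay}, and with it the bound on $M_i$ in (a).

\paragraph{Step 5: averaging over the code.} Let $w'=(\theta',\tau')$ be real with $|w'-w|\le d^{-3}$. Put $B(y)=B_{i,y}(w')$ and $u=2Nb_i$. By \eqref{eq:stable}, $B(y)\le2B_{i,y}(w)$. So $B\le u$ on $\{\gamma\le\gamma_\star\}$, which contains $\mathcal C$.

The superlevel sets of $B$ are caps, and $\sigma(B>x)\le\sigma(B)/x$. Also $\sigma(B)=(1+O(e^{-d}))\Pi(w')$ by the computation in Step~1, which remains valid for $\tau'$ slightly outside $(0,1]$. Integrating Lemma~\ref{lem:code}(a) over $x\in[0,u]$ gives
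\[
\big|D_i(w')-\sigma(\min\{B,u\})\big|\le d^C\big(\sqrt{Pb_i}+b_i\big).
\]
For $i>h$, we have $\sigma(\min\{B,u\})\le2V_i+8d^4b_i$. For $i<h$, we have $0\le\sigma(B)-\sigma(\min\{B,u\})\le2V_i$. For $i=h$, we use $\sigma(B)\le2P$. With \eqref{eq:decay}, this proves (a) on the real ball of radius $d^{-3}$.

On the complex ball of that radius, $\Phi=D_i-\ind\{i<h\}\Pi$ is bounded by $d^C(\Pi(w)+M(w))$, again by \eqref{eq:stable}. Given $w'$ within $d^{-3}/4$ of $w$, consider $\zeta\mapsto\Phi(\operatorname{Re}w'+3\zeta\operatorname{Im}w')$ on the upper half of the unit disc. Its log-modulus is subharmonic. The diameter has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ from $\zeta=\sqrt{-1}/3$. Hence (a) holds at $w'$ with $c$ halved. \qed

\section{Proof of the masking lemma}\label{app:aux}

By \eqref{eq:translate}, translation turns jet functionals into jet functionals. So we may assume that $z=0$, and we write $j=J(0)$. Note that $(k+1)T\le2Lm\le2d$.

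Nearby queries must be treated together. Link $w_t$ and $w_{t'}$ if $|w_t-w_{t'}|\le\min\{R(w_t),R(w_{t'})\}^{-11}$, and call the connected components \emph{clusters}. In each cluster $I$, pick a query $w_I$ and put $R_I=R(w_I)$. Since $T\le\sqrt d$, the cluster lies within $R_I^{-10}/2$ of $w_I$. Let $\mathbb B_I$ be the complex ball of radius $R_I^{-10}$ about $w_I$. Put $\Lambda_I=\sum_{t\in I}\Lambda_t$ and
\[
\|\Lambda_I\|_*=\sup\big\{|\Lambda_I(\Phi)|:\ \Phi\text{ is holomorphic and caloric on }\mathbb B_I,\ |\Phi|\le1\big\}.
\]
This is finite by Cauchy's estimates. By duality, $\|\Lambda_I(\Phi)\|\le\|\Lambda_I\|_*\sup_{\mathbb B_I}\|\Phi\|$ also holds for our random functions.

\subsection{An interpolation lemma}

The next lemma shows that $n$ queries cannot cancel all likely shifts of a carrier, however close together they are.

\begin{lemma}\label{lem:interp}
Let $\mathcal I$ be a family of clusters containing $n\ge1$ queries in total, all with $R(w_t)\le R$. For every carrier $g$, there is a shift $u$ with
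\[
\kappa(u)\ge R^{-Ckn^2},\qquad
\Big|\sum_{I\in\mathcal I}\Lambda_I(g^u)\Big|\ge R^{-Ckn}\max_{I\in\mathcal I}g(w_I)\|\Lambda_I\|_*.
\]
\end{lemma}

\begin{proof}
We may take $g=\K_{\beta,\mu}$. Write $\Lambda'=\sum_{I\in\mathcal I}\Lambda_I$. Let $S$ be the maximum in the statement, attained at $I_0$. Choose an admissible $\Phi$ with $|\Lambda_{I_0}(\Phi)|\ge\|\Lambda_{I_0}\|_*/2$.

\emph{Exponential coordinates.} Put $v=(\theta-\tau\mu)/(1-\beta\tau)$ and $v_0=\tau/(1-\beta\tau)$. Then
\[
g^u=g\cdot\exp\big(\langle v,u\rangle-v_0|u|^2/2\big).
\]
Let $b\in[R^{-30}/2,R^{-30}]$ be a power of two, and define $\Psi(w)=(e^{-bv_0},e^{bv_1},\dots,e^{bv_d})$. Its inverse is given by logarithms and the formula $(\theta,\tau)=(v+v_0\mu,v_0)/(1+\beta v_0)$.

On the complex ball of radius $R^{-50}$ about $\Psi(w_t)$, the inverse is holomorphic and stays within $CR^{-19}$ of $w_t$. Let $\Omega$ be the union of these balls over $t\in I_0$. Then $\Psi^{-1}(\Omega)\subset\mathbb B_{I_0}$, and $\Omega$ contains no image of a query from another cluster of $\mathcal I$.

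Take a smooth cutoff on $\R^{d+1}$ that equals one near the points $\Psi(w_t)$, $t\in I_0$, and is supported within $R^{-50}/2$ of them. Its derivatives of orders $l\le(k+1)n$ can be made at most $R^{Cl}$, by convolving an indicator with $(k+1)n+1$ mollifiers of radius $R^{-52}$. Let $F$ be this cutoff times $(\Phi/(g\Psi_0))\circ\Psi^{-1}$. By \eqref{eq:stable} and Cauchy's estimates, the derivatives of $F$ up to order $(k+1)n$ are at most $R^{Ckn}/g(w_{I_0})$.

\emph{Polynomial interpolation.} List the $n$ points $\Psi(w_t)$ as $x_0,x_1,\dots$, repeating each $k+1$ times. The Kergin interpolant \citep{kergin,micchelli} is
\[
P(x)=\sum_{l<(k+1)n}\int_{\Sigma_l}\nabla^lF(\varsigma_0x_0+\dots+\varsigma_lx_l)[x-x_0,\dots,x-x_{l-1}]\,\mathrm d\varsigma,
\]
where $\Sigma_l$ is the standard simplex of volume $1/l!$. It matches all derivatives of $F$ up to order $k$ at each point. The points have coordinates in $[0,2]$, so $P=\sum_{|\alpha|<(k+1)n}p_\alpha x^\alpha$ with
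\[
\sum_\alpha|p_\alpha|\le R^{Ckn}/g(w_{I_0}).
\]
Thus $g\Psi_0P(\Psi)$ agrees to order $k$ in $(\theta,\tau)$ with $\Phi$ at the queries of $I_0$, and with zero at the other queries of $\mathcal I$.

\emph{Replacing monomials by shifts.} Write $\Psi_0\Psi^\alpha=\exp(\langle v,\zeta\rangle-v_0\zeta_0)$, where $\zeta=b(\alpha_1,\dots,\alpha_d)$ and $\zeta_0=b(1+\alpha_0)$. Choose a unit vector $e$, supported on $n+2$ coordinates, that is orthogonal to $\mu$ and to the $n$ vectors $\theta_t$. Since $|\zeta|^2<2\zeta_0$, the equation $|\zeta+re|^2=2\zeta_0$ has roots $r_-<0<r_+$, both of size at most $R^{-14}$.

Let $\pi_\pm$ be the probability weights with $\pi_+r_++\pi_-r_-=0$. Then
\[
Q_\alpha:=\sum_\pm\pi_\pm\,g^{\zeta+r_\pm e}=g\Psi_0\Psi^\alpha\sum_\pm\pi_\pm e^{r_\pm\langle v,e\rangle}.
\]
The last sum equals one plus $\langle\theta,e\rangle^2$ times an analytic function. Put $Q=\sum_\alpha p_\alpha Q_\alpha$. Consider $Q-\Phi$ at the queries of $I_0$, and $Q$ at the other queries of $\mathcal I$. Every derivative of total order at most $k$ that involves $\partial_e$ at most once vanishes there.

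These functions are caloric. So $\partial_e^2$ can be replaced by $-2\partial_\tau$ minus the Laplacian on $e^\perp$, which does not raise the total order. Hence all derivatives of order at most $k$ vanish, and $\Lambda'(Q)=\Lambda_{I_0}(\Phi)$. It follows that some $u_0=\zeta+r_\pm e$ satisfies $|\Lambda'(g^{u_0})|\ge R^{-Ckn}S$.

\emph{Rounding.} For $|u|\le1/R$, we have $|g^u-g^{u_0}|\lesssim R|u-u_0|\,g(w_I)$ on each $\mathbb B_I$ with $I\in\mathcal I$. Therefore $|\Lambda'(g^u-g^{u_0})|\lesssim nR|u-u_0|S$. We may thus round $r_\pm e$ to a dyadic grid of mesh about $R^{-C'kn}$ and lose at most a factor two.

By \eqref{eq:kappa}, the rounded vector has $\kappa_0$-mass at least $R^{-Ckn^2}$. The vector $\zeta$ lies in $b\mathbb Z^d$ and has at most $(k+1)n$ nonzero entries, so $\kappa_0(\zeta)\ge R^{-Ckn}$. Their sum is the required shift.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}

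\paragraph{Step 1: heights are nearly constant on clusters.} Let $w,w'$ be queries in one cluster with $h(w)<h(w')$. Then $h(w)<m$, so $M_{h(w)}\ge d^{-C}(\Pi+M)$ at $w$ by Lemma~\ref{lem:profile}(c). By \eqref{eq:stable}, the same holds at $w'$.

If $w'$ were not inner, Lemma~\ref{lem:profile}(b) and $\K_{-800,0}\le4e^{c_\star d}M$ would contradict this. So part (a) applies at $w'$ and gives $h(w')-h(w)\le C\sqrt{\log d}\le L/10$.

All heights are at distance at least $L$ from $j$. Hence each cluster lies on one side of $j$, and $E_{0,t}$ is the same function $E_I$ for all $t\in I$.

\paragraph{Step 2: local bounds.} Write $h_I=h(w_I)$ and $M_I=M(w_I)$, and put
\[
\Delta_I=|h_I-j|\,\frac{\log R_I}{\log d}\ge L.
\]
We claim that, for a universal $c_1>0$, each of the following is at most $d^Ce^{-c_1\Delta_I^2}M_I$ on $\mathbb B_I$, for all $u\in\operatorname{supp}\kappa$:
\begin{itemize}
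\item[(i)] $\|E_I\|$;
\item[(ii)] $|g^u|$, if $g$ has level $i$ and either $|i-h_I|\ge|h_I-j|/2$ or $w_I$ is not inner;
\item[(iii)] $|g^u|$, if $g$ is an outer carrier that attains $M(w_0)$ at a query $w_0$ with $R(w_0)^{10}\le R_I$.
\end{itemize}

Suppose first that $w_I=(\theta,\tau)$ is not inner. Then $E_I=F_j-F_\varnothing$, $|\theta|^2\ge d/100$ and $\Delta_I^2\le100|\theta|^2$. By \eqref{eq:stable}, \eqref{eq:gauge} and Lemma~\ref{lem:profile}(b), the quantities in (i) and (ii) are at most
\[
d^C\exp\big(CR_Id^{-10}+c_\star d-c|\theta|^2\big)M_I,
\]
which suffices.

Suppose next that $w_I$ is inner, so $R_I=d$. The random part of $\widetilde D_i$ has norm $O(\sqrt{M_i(w_I)D_i(w_I)})$ on $\mathbb B_I$. So Lemma~\ref{lem:profile}(a) and \eqref{eq:translate} give
\begin{equation}\label{eq:local}
\big\|\widetilde D_i-\ind\{i<h_I\}\widetilde\Pi\big\|+\max_{g\text{ of level }i}|g^u|\le d^Ce^{-c(i-h_I)^2/2}\big(\Pi(w_I)+M_I\big)\qquad\text{on }\mathbb B_I.
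\end{equation}
If $h_I<m$, then $\Pi(w_I)\le d^CM_I$. If $h_I=m$, the outer carriers give $\Pi(w_I)\le d^Ce^{c_\star d}M_I$, and the exponential in \eqref{eq:local} absorbs this loss whenever $|i-h_I|\ge m/12$. This proves (ii). With the first identity in \eqref{eq:gauge}, it also proves (i) when $h_I>j$.

When $h_I<j$, we have $E_I=dF_j-F_\varnothing+(d-1)\sum_{z\ne0}F^z_{J(z)}$. The second identity in \eqref{eq:gauge}, together with \eqref{eq:local} and Lemma~\ref{lem:profile}(c), bounds $dF_j-F_\varnothing$. Here we use $\Delta_I^2\le d$ and take $c_1\le c_\star$.

For the other sites, Lemma~\ref{lem:profile}(c) shows that $x=\theta/\sqrt\tau$ satisfies $|x|\le10\sqrt d$ and $|x-\sqrt\tau z|\ge990\sqrt d$. In particular, $(\theta-\tau z,\tau)$ is not inner. Lemma~\ref{lem:profile}(b) and \eqref{eq:stable} then give, on $\mathbb B_I$,
\[
\|F^z_{J(z)}\|\le d^C\sup_{0\le s\le1200}\K_{-s,z}(w_I)\le d^C\exp\Big(\frac{|x|^2}2-\frac{|x-\sqrt\tau z|^2}{2402}\Big)\le e^{-3d}.
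\]
There are at most $2^d$ sites, and $M_I\ge d^{-C}\Pi(w_I)\ge d^{-C}/2$. This completes (i).

For (iii), put $R_0=R(w_0)$ and let $g$ be a multiple of $\K_{-s,0}$. We have $M(w_0)\ge e^{-c_\star d}/2$ and $\K_{-s,0}(w_0)\le e^{600R_0^2}$. So either $s\le400$, or $s=s_n$ with $n\le500R_0^2$. For $n'=\lceil600R_0^2\rceil$, it follows that $s_{n'}-s\gtrsim R_0^{-2}$. Since $\partial_s\log\K_{-s,0}(w_I)\gtrsim R_I^2$ on $[0,1200]$,
\[
|g^u|\le C\,4^{n'}\exp\big(R_I-cR_I^2/R_0^2\big)M_I\le e^{-R_I}M_I\qquad\text{on }\mathbb B_I.
\]
As $\Delta_I^2\le R_I$ when $R_I\ge d^{10}$, this proves (iii).

\paragraph{Step 3: the dominant cluster.} Let $I_0$ attain
\[
S=\max_Ie^{-c_1\Delta_I^2/2}M_I\|\Lambda_I\|_*,
\]
and write $\Delta=\Delta_{I_0}$. By (i),
\begin{equation}\label{eq:signal}
\Big\|\sum_I\Lambda_I(E_I)\Big\|\le Td^C\exp\big(-c_1\min_I\Delta_I^2/2\big)\,S.
\end{equation}
It remains to bound the noise from below. Let $g$ be a carrier with $g(w_{I_0})=M_{I_0}$, and let $\mathcal I=\{I:\Delta_I\le60\Delta\}$.

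We first show that clusters outside $\mathcal I$ barely see $g$. Suppose that $g$ has level $i$. Since $d^Ce^{-c_1L^2}<1$, claim (ii) forces $w_{I_0}$ to be inner and $|i-j|\le3\Delta/2$. So (ii) applies to $g$ at every $I\notin\mathcal I$. Suppose instead that $g$ is outer. Then $h_{I_0}=m$ by Lemma~\ref{lem:profile}(c). Every $I\notin\mathcal I$ then has $R_I\ge R_{I_0}^{10}$, so (iii) applies. In both cases, for every $u\in\operatorname{supp}\kappa$,
\begin{equation}\label{eq:far}
\sum_{I\notin\mathcal I}|\Lambda_I(g^u)|\le Td^Ce^{-c_1L^2/2}S\le S.
\end{equation}

Next we show that $\mathcal I$ contains few queries. The pair $(0,j)$ is unexposed, and height $m$ is at distance at least $m/6\ge LT$ from $j$. So at most $2x/L$ queries have height within $x$ of $j$. By Step~1, $\mathcal I$ therefore contains $n\lesssim\Delta/L$ queries, and also $n\le m/L$.

A cluster with $R_I>d$ has $h_I=m$. Hence the queries in $\mathcal I$ have $R(w_t)\le R$ for some $R$ with $\log R\lesssim(1+\Delta/m)\log d$. Combining these bounds,
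\[
kn^2\log R\lesssim\frac{k\Delta^2\log d}{L^2}\le\frac{\Delta^2}{C_1^2}.
\]
Take the shift $u$ given by Lemma~\ref{lem:interp}. The coefficient of $\xi_{g,u}$ in $\Lambda(F_\varnothing)$ is $\epsilon\kappa(u)^2\Lambda(g^u)$. With \eqref{eq:far} and $C_1$ large, we obtain
\[
\sd\big(\Lambda(F_\varnothing)\big)\ge\epsilon\,e^{-C\Delta^2/C_1^2}\Big(e^{c_1\Delta^2/2-C\Delta^2/C_1^2}-1\Big)S\ge\epsilon S.
\]
Finally, $Td^C/\epsilon\le e^{c_1L^2/4}$ for large $C_1$. Combining this with \eqref{eq:signal} proves the lemma with $c_2=c_1/4$. \qed

\end{document}
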